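# Mixed-Integer Linear Reformulations of Pessimistic Bilevel Infima with Column Sufficient Lower Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic bilevel problems whose lower level is a linear complementarity problem with a fixed matrix and a right-hand side that is affine in the leader's decision. The leader has a mixed-binary polyhedral domain, linear coupling constraints, and a quadratic objective that is concave in the lower-level variables. For rational data and a column sufficient matrix, we construct in polynomial time a mixed-integer linear program that attains the pessimistic infimum if it is finite and detects if it is infinite. In the finite case, it also yields an optimal leader decision whenever one exists, and an explicit infimizing sequence otherwise. This extends a theorem of Bucarey, Labbé, Muñoz, and Schmidt from linear followers to, among others, convex quadratic followers and monotone affine equilibria, without compactness or solvability assumptions. No larger matrix class that is closed under block-diagonal composition has this property: two copies of any other rational matrix can give an irrational infimum, and arbitrarily many copies give a $\Sigma_2^p$-hard problem. We also show that, in the column sufficient case, deciding the existence of an optimal decision is $\Delta_2^p$-complete, already for linear followers and bilinear objectives.

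*2020 Mathematics Subject Classification.* 90C11, 90C33, 91A65.

*Key words and phrases.* Pessimistic bilevel optimization, Column sufficient matrices, Mixed-integer linear optimization, Attainability.

## 1. Introduction

In a bilevel problem, a leader fixes a decision, and one or several followers react by solving an optimization or equilibrium problem that depends on it. If the reaction is not unique, a pessimistic leader plans for the least favorable one (Wiesemann et al. 2013). The resulting infimum need not be attained (Lampariello et al. 2019). Bucarey et al. (2026) showed that, for a linear follower and bilinear objectives, it is nevertheless the attained optimal value of a mixed-integer linear program (MILP) of polynomial size. They assume that the leader's domain is a polytope, that the follower's problem is always solvable, and that the infimum is finite.

We determine how far this result extends among lower levels given by a linear complementarity problem (LCP). To this end, we study

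$$V:=\inf_{x\in\mathcal X}P(x),\qquad P(x):=\sup_{y\in S(x)}F(x,y),\tag{1}$$

where

$$\begin{aligned}S(x)&:=\{y\in\mathbb R^n: 0\le y\perp My+q(x)\ge 0\},\\ \mathcal X&:=\{x\in X: S(x)\ne\varnothing,\ g_\ell(x,y)\le 0\text{ for all }y\in S(x),\ \ell=1,\dots,m\}.\end{aligned}$$

Here, $M$ is an $n\times n$ matrix, the maps $q,g_1,\dots,g_m$ are affine, and $F$ is a polynomial of degree at most two. The set $X\subseteq\mathbb R^{n_x}$ is given by linear inequalities and by binary restrictions on some of the variables. It may be unbounded. All data are rational, and $\inf\varnothing=+\infty$.

Problem (1) covers every follower of the form

$$\min_v\left\{\tfrac12v^\top Wv+x^\top Bv+c^\top v: Dv\ge d-Cx\right\}\tag{2}$$

with a symmetric positive semidefinite matrix $W$. Indeed, for $v=v^+-v^-$ and $y=(v^+,v^-,\lambda)$, the KKT conditions of (2) form the LCP with

$$M=\begin{bmatrix}W&-W&-D^\top\\-W&W&D^\top\\D&-D&0\end{bmatrix},\qquad q(x)=\begin{pmatrix}B^\top x+c\\-B^\top x-c\\Cx-d\end{pmatrix}.\tag{3}$$

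The setting of Bucarey et al. (2026) has $W=0$, $m=0$, and a bilinear $F$. Nonsymmetric matrices $W$ with $W+W^\top\succeq0$ in (3) give all monotone affine variational inequalities. These include monotone linear-quadratic games among several followers and traffic equilibria with affine nondecreasing travel times. Since $\lambda$ is part of $y$, the leader's objective and constraints may also involve multipliers, such as market prices.

A matrix $M$ is *column sufficient* (Cottle et al. 1989) if, for every $z\in\mathbb R^n$,

$$z_i(Mz)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad z_i(Mz)_i=0\ \text{ for all }i.$$

All P-matrices have this property, and so do all *monotone* matrices, i.e., those with $M+M^\top\succeq0$, such as (3). In Sections 2 and 3, we work under the following assumption.

**Assumption 1.1.** The matrix $M$ is column sufficient, and $F(x,\cdot)$ is concave on $S(x)$ for every $x\in X$.

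The sets $S(x)$ are convex in this case; see Lemma 2.1. No curvature condition is imposed on $F$ as a function of $x$.

Our main contribution is a MILP that can be constructed in polynomial time and that solves (1) under Assumption 1.1 (Theorem 3.2). It recognizes the cases $V=\pm\infty$ and otherwise attains $V$. It also decides whether (1) has an optimal solution and returns one if so. We complement this in two ways. First, the existence of an optimal solution is $\Delta_2^p$-complete to decide, even in the setting of Bucarey et al. (2026) (Theorem 3.5). Second, column sufficiency is necessary. Among matrix classes closed under block-diagonal composition, exactly those consisting of column sufficient matrices admit exact rational MILP formulations for all quadratic objectives that are concave in $y$ (Corollary 4.3).

### 1.1. Related Work

The closest work is that of Bucarey et al. (2026). We take from it the selection of supports by binary variables, the homogeneous witness, and the recovery of decisions by interpolation. We also follow it in linearizing a quadratic objective through KKT conditions (Xia et al. 2020) with bounds of polynomial size (Buchheim 2023). Its formulations give arbitrarily good decisions but do not tell whether an optimal one exists.

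The proofs of Bucarey et al. use that the support of any optimal dual solution of an LP determines the optimal face. The supports of an arbitrary LCP solution do not determine the solution set in this way, and strictly complementary solutions need not exist. Our main new ingredient, Lemma 2.2, is a certificate that overcomes this for all column sufficient matrices. Its proof uses a classical regularization argument for $P_0$-matrices; cf. Aganagić and Cottle (1979). Cottle et al. (1989) proved that column sufficiency characterizes convexity of all LCP solution sets. Lemmas 2.1 and 4.1 restate the two directions of their argument.

Zeng (2020) reduces pessimistic problems to optimistic ones, and Parra and Salas (2026) study this reduction for convex followers. Stein and Zemkoho (2026) give a nonlinear single-level reformulation, which inherits unattained infima. Using one copy of the follower's variables per coupling constraint is standard; see Henke et al. (2026) and Parra and Salas (2026).

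For several followers, Coniglio et al. (2020) compute unattained values in normal-form games and handle strict inequalities by a margin variable, as we do. Aussel et al. (2026) prove that pessimistic linear problems with several followers are $\Sigma_2^p$-complete. Our hardness result instead concerns copies of any one fixed matrix that is not column sufficient. For optimistic linear bilevel problems, Sugishita and Carvalho (2026) show that the existence of an optimal solution is DP-complete and that computing the optimal value is $\mathrm F\Delta_2^p$-complete.

### 1.2. Additional Notation

We write $[n]=\{1,\dots,n\}$, $w(x,y):=My+q(x)$, and $g_0:=F$. The unit vectors are $e_i$, and $\delta_{ki}$ is the Kronecker symbol. The *pattern* of $y\in S(x)$ is the partition $(I,J,K)$ of $[n]$ with

$$I=\{i:y_i>0\},\qquad J=\{i:w_i(x,y)>0\},\qquad K=[n]\setminus(I\cup J).$$

For $I\subseteq[n]$, we define the polyhedron

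$$Y_I(x):=\{y: y_I\ge0,\ w_I(x,y)=0,\ y_{I^c}=0,\ w_{I^c}(x,y)\ge0\}\subseteq S(x).$$

An *optimal solution* of (1) is a point $x\in\mathcal X$ with $P(x)=V\in\mathbb R$.

## 2. A Single-Level MIQP Formulation for Column Sufficient $M$

We first derive a mixed-integer quadratic program (MIQP) with three components. A reference solution and a certificate ensure that $S(x)=Y_I(x)$. KKT conditions then identify the worst responses in this polyhedron. Finally, a homogeneous witness takes care of the only strict inequality. This section does not use rationality of the data.

### 2.1. Certifying the Follower's Face

**Lemma 2.1** (Cottle et al. 1989). *For $y,y'\in S(x)$, we have $y_i\,w_i(x,y')=0$ for all $i$. The set $S(x)$ is convex. If it is nonempty, it contains a maximally complementary solution, i.e., one whose sets $I$ and $J$ contain those of every other solution.*

*Proof.* Let $w=w(x,y)$ and $w'=w(x,y')$. Then,
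$$(y-y')_i\,(M(y-y'))_i=-y_iw_i'-y_i'w_i\le0$$
for all $i$, so both terms vanish by column sufficiency. Hence, convex combinations of solutions are complementary. The average of one solution for each occurring pattern is maximally complementary. □

Let $(I,J,K)$ be a partition of $[n]$. A *face certificate* for it consists of a set $L\subseteq I$ and a matrix $Z\in\mathbb R^{n\times n}$ such that

$$\begin{aligned}
&Z_{ki}=0&&(k\in J,\ i\in[n]),\\
&Z_{ki}=\delta_{ki}&&(k\in L,\ i\in[n]),\\
&(MZ)_{ki}=0&&(k\in I\setminus L,\ i\in[n]),\\
&Z_{ki}=(MZ)_{ki}=0&&(k\in K,\ i\in L),\\
&0\le Z_{ki}\perp (MZ)_{ki}-\delta_{ki}\ge0&&(k\in K,\ i\in K).
\end{aligned}\tag{4}$$

We denote the columns of $Z$ by $z^i$. For $i\in K$, the column $z^i$ will prove that $y_i$ vanishes on $S(x)$. The columns indexed by $L$ remove linear dependencies. Note that (4) does not involve $x$.

**Lemma 2.2.** *Let $\bar y\in S(x)$ have the pattern $(I,J,K)$.*

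*(a) If the pattern has a face certificate, then $S(x)=Y_I(x)$.*

*(b) If $\bar y$ is maximally complementary, then the pattern has a face certificate.*

*Proof.* (a) Let $y\in S(x)$ and $w=w(x,y)$. Lemma 2.1 gives $y_J=0$ and $w_I=0$, so it remains to show $y_K=0$. Set

$$\Delta=y-\bar y-\sum_{j\in L}(y_j-\bar y_j)z^j.$$

The first four lines of (4) yield

$$\Delta_{J\cup L}=0,\qquad(M\Delta)_{I\setminus L}=0,\qquad\Delta_K=y_K,\qquad(M\Delta)_K=w_K.$$

Suppose that $y_i>0$, and thus $w_i=0$, for some $i\in K$. Choose $t>z^i_i/y_i\ge0$ and let $u=z^i-t\Delta$. Then, $u_{J\cup L}=0$ and $(Mu)_{I\setminus L}=0$. For $k\in K\setminus\{i\}$, complementarity gives

$$u_k(Mu)_k=-t\big(z^i_kw_k+y_k(Mz^i)_k\big)\le0.$$

Finally, $(Mz^i)_i\ge1$ implies $u_i(Mu)_i=(z^i_i-ty_i)(Mz^i)_i<0$. This contradicts column sufficiency.

(b) Let $T=I\cup K$. Choose $I_0\subseteq I$ such that the columns of the submatrix $M_{T,I_0}$ form a basis of the column space of $M_{T,I}$, and set $L=I\setminus I_0$. For each $j\in L$, there is a vector $z^j$ that is supported on $I_0\cup\{j\}$ and satisfies

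$$z^j_j=1,\qquad(Mz^j)_T=0.\tag{5}$$

These columns satisfy (4), and so do the columns $z^i=0$ for $i\in I_0\cup J$. It remains to construct $z^i$ for $i\in K$.

We first show that the homogeneous system

$$\Delta_{J\cup L}=0,\qquad(M\Delta)_{I_0}=0,\qquad0\le\Delta_K\perp(M\Delta)_K\ge0\tag{6}$$

has only the zero solution. Given a solution $\Delta$, let $u=\Delta-\sum_{j\in L}(M\Delta)_jz^j$. By (5), we have $(Mu)_T=(M\Delta)_T$. Moreover, $u_J=0$, $u_K=\Delta_K$, and $u_L=-(M\Delta)_L$. Hence, $u_k(Mu)_k$ equals $-(M\Delta)_k^2$ for $k\in L$ and zero otherwise. Column sufficiency gives $(M\Delta)_L=0$, and therefore $(M\Delta)_I=0$.

Since $\bar y_I>0$ and $w_J(x,\bar y)>0$, it follows that $\bar y+\tau\Delta\in S(x)$ for small $\tau>0$. Maximality of $\bar y$ forces $\Delta_K=(M\Delta)_K=0$. Thus, $\Delta$ is supported on $I_0$ and $(M\Delta)_T=0$. The choice of $I_0$ gives $\Delta=0$.

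Next, let $M_\rho=M+\rho\,\mathrm{Id}$ for $\rho>0$. If $z_k(M_\rho z)_k\le0$ for all $k$, then $z_k(Mz)_k\le-\rho z_k^2$ for all $k$, and column sufficiency gives $z=0$. This property characterizes P-matrices, i.e., matrices with positive principal minors, and an LCP with a P-matrix is solvable for every right-hand side (Cottle et al. 1992, Theorems 3.3.4 and 3.3.7). Principal submatrices and Schur complements of P-matrices are again P-matrices. Eliminating $z_{I_0}$ therefore shows that, for $i\in K$, the system

$$z_{J\cup L}=0,\qquad(M_\rho z)_{I_0}=0,\qquad0\le z_K\perp(M_\rho z-e_i)_K\ge0\tag{7}$$

has a solution $z(\rho)$.

If $\|z(\rho)\|\to\infty$ along a sequence $\rho\searrow0$, every accumulation point of $z(\rho)/\|z(\rho)\|$ is a nonzero solution of (6), which is impossible. Hence, $z(\rho)$ has an accumulation point $z^i$ as $\rho\searrow0$. It solves (7) for $\rho=0$, which is what (4) requires of column $i$. □

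**Remark 2.3.** For monotone $M$, and thus for (2), the certificate can be replaced by a single vector $z$ with

$$z_J=0,\qquad(Mz)_I=0,\qquad z_K\ge0,\qquad(Mz)_K\ge\mathbf 1.\tag{8}$$

To see this, recall that $u^\top Mu=0$ implies $(M+M^\top)u=0$ for such matrices. In Part (a), this applies to $u=y-\bar y$ and gives $0=z^\top Mu+u^\top Mz\ge\sum_{k\in K}y_k$. In Part (b), take $z=\sum_{i\in K}z^i$. Only $(Mz)_L=0$ needs a proof. For $j\in L$, we have $(z^j)^\top Mz^j=0$ by (5), and hence $(Mz)_j=(z^j)^\top Mz=-z^\top Mz^j=0$.

### 2.2. An MIQP Formulation

For a partition $(I,J,K)$ and a set $L\subseteq I$, consider the following system in the variables $\xi=(x,\varepsilon,\bar y,Z,(y^\ell,\alpha^\ell,\beta^\ell)_{\ell=0}^m)$:

$$x\in X,\qquad0\le\varepsilon\le1,\qquad(L,Z)\text{ satisfies (4)},\tag{9a}$$

$$\bar y\in Y_I(x),\qquad\bar y_I\ge\varepsilon\mathbf 1,\qquad w_J(x,\bar y)\ge\varepsilon\mathbf 1,\qquad w_K(x,\bar y)=0,\tag{9b}$$

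$$y^\ell\in Y_I(x),\qquad\nabla_yg_\ell(x,y^\ell)+\alpha^\ell+M^\top\beta^\ell=0,\qquad\ell=0,\dots,m,\tag{9c}$$

$$0\le\alpha^\ell_I\perp y^\ell_I,\qquad0\le\beta^\ell_{I^c}\perp w_{I^c}(x,y^\ell),\qquad\ell=0,\dots,m,\tag{9d}$$

$$g_\ell(x,y^\ell)\le0,\qquad\ell=1,\dots,m.\tag{9e}$$

We set $\phi(\xi):=F(x,y^0)$.

**Proposition 2.4.** *If $\xi$ solves (9) with $\varepsilon>0$, then $x\in\mathcal X$ and $P(x)=\phi(\xi)$. Conversely, every $x\in\mathcal X$ with $P(x)<+\infty$ extends to such a solution for some $(I,J,K)$ and $L$.*

*Proof.* If $\varepsilon>0$, then $\bar y\in S(x)$ has the pattern $(I,J,K)$ by (9b). Lemma 2.2(a) gives $S(x)=Y_I(x)$. For every $y$ in this set, concavity and (9c)–(9d) yield

$$g_\ell(x,y)-g_\ell(x,y^\ell)\le\nabla_yg_\ell(x,y^\ell)^\top(y-y^\ell)=-\sum_{i\in I}\alpha_i^\ell y_i-\sum_{i\notin I}\beta_i^\ell w_i(x,y)\le0.$$

Thus, $y^\ell$ maximizes $g_\ell(x,\cdot)$ over $S(x)$. Together with (9e), this proves the first claim.

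Conversely, let $x\in\mathcal X$ with $P(x)<+\infty$. Choose a maximally complementary $\bar y\in S(x)$, its pattern, a face certificate from Lemma 2.2(b), and a small $\varepsilon>0$. Then, (9a)–(9b) hold and $S(x)=Y_I(x)$. Each $g_\ell(x,\cdot)$ has degree at most two and is bounded above on this nonempty polyhedron. It therefore has a maximizer $y^\ell$ (Frank and Wolfe 1956). As the constraints are linear, the KKT conditions (9c)–(9d) hold for suitable multipliers. Finally, (9e) follows from $x\in\mathcal X$. □

We now encode all discrete choices in (9) by a binary vector $s\in\{0,1\}^p$. Two entries per index assign it to one of the sets $I\setminus L$, $L$, $J$, and $K$. One entry per complementarity condition selects the factor that must vanish. One entry per binary leader variable fixes that variable to $0$ or $1$. This needs $p=O(n_x+n^2+mn)$ entries.

System (9) then becomes a list of polynomially many linear inequalities in the continuous vector $\xi$. Each of them is switched on if at most five specified entries of $s$ take specified values. Let $A^s\xi\le r^s$ denote the inequalities that are switched on by $s$. With a homogeneous copy $\tilde\xi$ of $\xi$, we obtain the MIQP

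$$\begin{aligned}\min\quad&\phi(\xi)\\\text{s.t.}\quad&A^s\xi\le r^s,\qquad A^s\tilde\xi\le t\,r^s,\\&t\ge1,\qquad\tilde\varepsilon\ge1,\qquad s\in\{0,1\}^p.\end{aligned}\tag{10}$$

**Theorem 2.5.** *Under Assumption 1.1, the infimum of (10) equals $V\in[-\infty,+\infty]$. If $V$ is finite, then (10) has an optimal solution. In this case, the optimal solutions of (1) are exactly the $x$-components of the optimal solutions of (10) with $\varepsilon>0$.*

*Proof.* Consider a feasible point of (10). Set $\hat\xi=\tilde\xi/t$ and $\xi_\tau=(1-\tau)\xi+\tau\hat\xi$ for $0<\tau\le1$. Then, $A^s\xi_\tau\le r^s$ and $\varepsilon_\tau\ge\tau/t>0$. Proposition 2.4 gives

$$x_\tau\in\mathcal X,\qquad V\le P(x_\tau)=\phi(\xi_\tau).\tag{11}$$

Letting $\tau\searrow0$ shows $V\le\phi(\xi)$.

Conversely, let $x\in\mathcal X$ with $P(x)<+\infty$. Extend it to a solution $\xi$ of (9) with $\varepsilon>0$, and set $t=1/\varepsilon$ and $\tilde\xi=t\xi$. This point is feasible for (10) and has the value $P(x)$. Hence, the two infima agree. The same construction and Proposition 2.4 give the description of the optimal solutions of (1).

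If $V$ is finite, each feasible choice of $s$ leaves a quadratic program that is bounded below and thus attains its minimum (Frank and Wolfe 1956). The smallest of these finitely many minima is $V$. □

### 2.3. Recovery of Pessimistic Decisions

**Corollary 2.6.** *Consider a feasible point of (10) with value $U$. Let $\kappa_1=\nabla\phi(\xi)^\top(\hat\xi-\xi)$ and $\kappa_2=\phi(\hat\xi)-U-\kappa_1$. Then, for $0<\tau\le1$,*

$$x_\tau=(1-\tau)x+\tau\hat x\in\mathcal X,\qquad P(x_\tau)=U+\kappa_1\tau+\kappa_2\tau^2.$$

*In particular, $P(x_\tau)\le U+\eta$ holds for $\eta>0$ and $\tau=\eta/(\eta+|\kappa_1|+|\kappa_2|)$.*

*Proof.* Expand the quadratic function $\tau\mapsto\phi(\xi_\tau)$ in (11). □

### 2.4. Example: A Nonmonotone Lower Level

Let $X=[-1,1]$, $m=0$, $F(x,y)=y_1+x^2$, and

$$M=\begin{bmatrix}0&1&1\\-1&0&0\\0&0&1\end{bmatrix},\qquad q(x)=\begin{pmatrix}0\\1\\-x\end{pmatrix}.$$

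If all products $z_i(Mz)_i$ are nonpositive, then $z_3=0$, and the other two products are $\pm z_1z_2$. Thus, $M$ is column sufficient. It is not monotone because $z^\top Mz=z_3(z_1+z_3)$. We have

$$S(x)=\begin{cases}[0,1]\times\{0\}\times\{0\},&x\le0,\\\{(0,0,x)\},&x>0,\end{cases}\qquad P(x)=\begin{cases}1+x^2,&x\le0,\\x^2,&x>0,\end{cases}$$

so $V=0$ is not attained.

An optimal solution of (10) uses $I=\{3\}$, $J=\{1,2\}$, $K=L=\varnothing$, and $t=1$. Its main point has $x=\varepsilon=0$ and $\bar y=y^0=0$, while the witness has $x=\varepsilon=1$ and $\bar y=y^0=e_3$. Both use $Z=0$, $\alpha^0=-e_1$, and $\beta^0=0$. We recover $x_\tau=\tau$ with $P(x_\tau)=\tau^2$.

At $x=0$, the solution $\bar y=0$ has the pattern $(\varnothing,\{2\},\{1,3\})$. The vector $z=e_3$ satisfies (8), so the test for monotone matrices would wrongly report $P(0)=0$. System (4) rejects this pattern, since it requires both $Z_{31}\ge1$ and $Z_{31}^2=0$. The maximal pattern $(\{1\},\{2\},\{3\})$ has the certificate $L=\{1\}$, $Z=\operatorname{diag}(1,0,1)$. It has none with $L=\varnothing$, so the set $L$ cannot be omitted from (4).

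## 3. A Single-Level MILP Formulation for Column Sufficient $M$

We now linearize (10). We collect its continuous variables in $\zeta=(\xi,\tilde\xi,t)$ and write its objective as

$$\phi(\zeta)=\tfrac12\zeta^\top Q\zeta+f^\top\zeta+f_0,\qquad Q=Q^\top.$$

### 3.1. Finite Bounds

The bounds have to preserve not only the value $V$ but also its attainability.

**Proposition 3.1.** *One can compute integers $R_0,R\ge1$ in polynomial time with the following properties.*

*(a) If $V$ is finite, it is a fraction whose numerator and denominator are at most $R_0$ in absolute value, and (10) has an optimal solution with $\|\zeta\|_\infty\le R$. If (1) has an optimal solution, we can additionally require $\varepsilon\ge1/R$.*

*(b) If $V=-\infty$, then (10) has a feasible point with $\|\zeta\|_\infty\le R$ and $\phi(\zeta)\le-R_0-1$.*

*Proof.* (a) By Theorem 2.5, Problem (10) has an optimal solution $(s,\zeta^*)$. We choose it with $\varepsilon^*>0$ if (1) has an optimal solution. Write the constraints of (10) for this $s$ as $\bar G\zeta\le\bar h$, and let $\mathcal A$ index the rows that are active at $\zeta^*$. By the KKT conditions, the polyhedron

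$$\mathcal K=\{(\zeta,\mu):\bar G\zeta\le\bar h,\ \bar G_{\mathcal A}\zeta=\bar h_{\mathcal A},\ \mu\ge0,\ Q\zeta+f+\bar G_{\mathcal A}^\top\mu=0\}$$

contains a point $(\zeta^*,\mu^*)$. Every $(\zeta,\mu)\in\mathcal K$ satisfies

$$\phi(\zeta)-\phi(\zeta^*)=\tfrac12\big(\nabla\phi(\zeta)+\nabla\phi(\zeta^*)\big)^\top(\zeta-\zeta^*)=-\tfrac12(\mu+\mu^*)^\top\bar G_{\mathcal A}(\zeta-\zeta^*)=0,$$

so $(s,\zeta)$ is optimal as well.

The encoding length of $\mathcal K$ is bounded by a fixed polynomial in the input length, independently of $s$ and $\mathcal A$. Since $\varepsilon\le1$, the LP that maximizes $\varepsilon$ over $\mathcal K$ has an optimal solution of polynomial encoding length (Schrijver 1986, Chapter 10). This solution satisfies $\varepsilon\ge\varepsilon^*$ and $\phi(\zeta)=V$. Hence, (a) holds if $R_0$ and $R$ are powers of two whose exponent is a suitable fixed polynomial in the input length.

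(b) For some $s$, the constraints of (10) together with $\phi(\zeta)\le-R_0-1$ are feasible. A feasible rational system of linear inequalities and one quadratic inequality has a rational solution of polynomial encoding length (Vavasis 1990; see also Del Pia et al. 2017). We enlarge $R$ accordingly, which preserves (a). □

### 3.2. KKT Linearization of the MIQP

We add to (10) the box $\|\zeta\|_\infty\le R$ and one more binary variable $s_0$, with the constraint

$$s_0=1\implies\varepsilon\ge1/R.$$

From now on, $s$ includes $s_0$. The resulting problem has the form

$$\min\{\phi(\zeta): G_j\zeta\le h_j\text{ for all }j\text{ with }\chi_j(s)=0,\ s\in\{0,1\}^{p+1}\},\tag{12}$$

where $\chi_j(s)$ is a sum of at most five terms of the form $s_i$ or $1-s_i$. The sum is empty for rows that are always imposed.

We choose a constant $\Gamma$ with two properties. First, $|h_j-G_j\zeta|\le\Gamma$ for all $j$ and all $\zeta$ in the box. Second, $\|H^{-1}u\|_\infty\le\Gamma$ whenever $H$ is a nonsingular square submatrix of $G^\top$ and $u$ is the corresponding subvector of $Q\zeta+f$ for some $\zeta$ in the box. By Cramer's rule and Hadamard's inequality, such a $\Gamma$ can be computed in polynomial time.

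The MILP is

$$\min\quad\tfrac12\big(f^\top\zeta-h^\top\mu\big)+f_0\tag{13a}$$

$$\text{s.t.}\quad Q\zeta+f+G^\top\mu=0,\tag{13b}$$

$$-\Gamma\chi_j(s)\le h_j-G_j\zeta\le\Gamma(1-\nu_j)\quad\text{for all }j,\tag{13c}$$

$$0\le\mu_j\le\Gamma\nu_j,\qquad\chi_j(s)\le5(1-\nu_j)\quad\text{for all }j,\tag{13d}$$

$$s,\nu\text{ binary}.\tag{13e}$$

We can now state our main result.

**Theorem 3.2.** *The MILP (13) can be constructed in polynomial time. Under Assumption 1.1, it has the following properties.*

*(a) It is infeasible if and only if $V=+\infty$. Otherwise, it has an optimal solution.*

*(b) If $V=-\infty$, its optimal value is at most $-R_0-1$.*

*(c) If $V$ is finite, its optimal value equals $V$ and is at least $-R_0$. Every optimal solution yields, by Corollary 2.6, decisions $x_\tau\in\mathcal X$ with $P(x_\tau)\to V$ as $\tau\searrow0$.*

*(d) If $V$ is finite, Problem (1) has an optimal solution if and only if (13) has an optimal solution with $s_0=1$. The $x$-component of any such solution is optimal for (1).*

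*Proof.* The running time follows from the construction. We show that (12) and (13) have the same optimal value and the same optimal pairs $(s,\zeta)$.

Consider a feasible point of (13). By (13c), the pair $(s,\zeta)$ is feasible for (12). If $\mu_j>0$, then $\nu_j=1$, hence $\chi_j(s)=0$, and thus $G_j\zeta=h_j$. Multiplying (13b) by $\zeta^\top$ gives $\zeta^\top Q\zeta=-f^\top\zeta-h^\top\mu$. Therefore, (13a) equals $\phi(\zeta)$.

Conversely, the feasible set of (12) is compact, so (12) has an optimal solution if it is feasible. Let $(s,\zeta)$ be any optimal solution. By the KKT conditions for fixed $s$, the vector $-(Q\zeta+f)$ is a nonnegative combination of rows that are switched on and active. By Carathéodory's theorem, these rows can be chosen linearly independent. The coefficients $\mu_j$ then solve a nonsingular square subsystem of (13b), so they are at most $\Gamma$. We set all other multipliers to zero and let $\nu_j=1$ exactly if $\mu_j>0$. This gives a feasible point of (13) with value $\phi(\zeta)$.

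It remains to prove the claims for (12). Its feasible points are feasible for (10), so their values are at least $V$ by Theorem 2.5. In particular, (12) is infeasible if $V=+\infty$. If $V<+\infty$, the points from Proposition 3.1 are feasible for (12) with $s_0=0$. This proves (a)–(c).

If (1) has an optimal solution, Proposition 3.1(a) provides an optimal solution of (12) with $s_0=1$. Conversely, such a solution has $\varepsilon>0$ and value $V$, so its $x$-component is optimal for (1) by Theorem 2.5. □

**Remark 3.3.** A single MILP solve suffices for all parts of Theorem 3.2. For fixed $(s,\nu)$, Problem (13) is a bounded LP of polynomial encoding length. We can thus compute in polynomial time a bound $\Omega$ on the denominators of the optimal values of all these LPs. Two different values differ by at least $\Omega^{-2}$. Subtracting $s_0/(2\Omega^2)$ from (13a) therefore selects an optimal solution of (13), and one with $s_0=1$ if there is any.

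As in Buchheim (2023) and Bucarey et al. (2026), the constants serve to establish polynomial size. We do not claim that they are suitable for numerical use.

### 3.3. Complexity Consequences

Recognizing column sufficient matrices is coNP-complete (Tseng 2000). We therefore regard Assumption 1.1 as a promise on the input. Our construction does not need to verify it.

**Corollary 3.4.** *Under Assumption 1.1, deciding whether $V\le\theta$ for a given rational $\theta$ is NP-complete.*

*Proof.* By Theorem 3.2, we have $V\le\theta$ if and only if (13) has a feasible point of value at most $\max\{\theta,-R_0-1\}$. This question is in NP. Hardness holds for the special case of Bucarey et al. (2026, Corollary 3.5). □

Recall that $\Delta_2^p$ is the class of problems solvable in polynomial time with an NP oracle.

**Theorem 3.5.** *Under Assumption 1.1, deciding whether (1) has an optimal solution is $\Delta_2^p$-complete. It is $\Delta_2^p$-hard even if $X$ is a nonempty polytope, $m=0$, both objectives are bilinear, and the follower optimizes over the unit cube.*

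*Proof.* With an NP oracle, we can detect the cases $V=\pm\infty$ by Theorem 3.2. Otherwise, we compute $V$ by binary search and continued fractions, using the bound $R_0$. One more query decides whether (13) has a feasible point with $s_0=1$ and value at most $V$.

For hardness, we use the following $\Delta_2^p$-complete problem (Krentel 1988): given a Boolean formula $\psi(v_1,\dots,v_k)$, decide whether it is satisfiable and its lexicographically largest satisfying assignment has $v_k=1$. Declaring the zero vector to be satisfying does not change the answer, so we assume that $\psi$ is satisfiable. Using auxiliary variables, we construct a CNF in $v_1,\dots,v_N$ whose satisfying assignments project onto those of $\psi$. Let $v^*$ be a satisfying assignment that minimizes

$$c(v)=\sum_{i=1}^k2^{k-i}(1-v_i),$$

and let $c^*=c(v^*)\le2^k-1$. We have to decide whether $v_k^*=1$.

The leader chooses $x\in[0,1]^N$ and, for each clause $j$, a probability vector $(\pi_{jl})_l$ over its literals $l$. The follower minimizes $\sum_i(1-2x_i)v_i$ over $v\in[0,1]^N$. Reading each literal as $v_i$ or $1-v_i$, we set

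$$F(x,\pi,v)=c(v)+2^k\sum_j\sum_l\pi_{jl}\big(1-l(v)\big)+x_k.$$

A binary $v$ that violates a clause gives $F\ge2^k+x_k$, and a satisfying one gives $F\ge c(v)+x_k$. Hence, every binary $v$ gives $F\ge c^*+x_k$, and every binary $v$ with $v_k\ne v_k^*$ gives $F\ge c^*+1$. The binary vector with $v_i=1$ exactly if $x_i>1/2$ is always an optimal response. It is the only one if no $x_i$ equals $1/2$. In particular, $P\ge c^*+x_k$.

Let $\pi^*$ select, in each clause, a literal that is true at $v^*$. If $v_k^*=0$, then $P(v^*,\pi^*)=c^*$, so the infimum is attained.

If $v_k^*=1$, then $P\ge c^*+1$ for $x_k\le1/2$, and $P>c^*+1/2$ for $x_k>1/2$. Starting from $(v^*,\pi^*)$ and letting $x_k\searrow1/2$ gives $P\to c^*+1/2$. Thus, the infimum is not attained. □

Unless NP = coNP, the test in Theorem 3.2(d) can therefore not be replaced by a single mixed-integer linear feasibility problem that is constructed in polynomial time.

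## 4. The Case in Which $M$ Is Not Column Sufficient

We now drop Assumption 1.1 and fix any rational matrix $M$ that is not column sufficient. Let $M^{(N)}$ be the block-diagonal matrix with $N$ copies of $M$. It describes $N$ lower levels that do not interact. We first show that each copy can act as a switch.

**Lemma 4.1.** *There are a rational vector $\bar q$ and rational linear functions $a(\rho,y)$ and $b(\rho,y)$ with the following property for every $\rho\ge0$. All solutions of $0\le y\perp My+\rho\bar q\ge0$ satisfy $ab=0$, and both $(a,b)=(\rho,0)$ and $(a,b)=(0,\rho)$ occur among them.*

*Proof.* There is a vector $z$ with $z_k(Mz)_k\le0$ for all $k$ and with strict inequality for some index $i$. The signs of $z$ and $Mz$ are prescribed by rational linear equations and strict inequalities, so we can choose $z$ rational. After possibly replacing $z$ by $-z$, we have $z_i>0>(Mz)_i$. With positive and negative parts taken componentwise, set

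$$\bar q=(Mz)^+-Mz^+=(Mz)^--Mz^-,\qquad a=\frac{y_i}{z_i},\qquad b=\frac{(My+\rho\bar q)_i}{|(Mz)_i|}.$$

Complementarity gives $ab=0$. The vectors $y=\rho z^\pm$ satisfy $My+\rho\bar q=\rho(Mz)^\pm$. They are solutions by the sign condition on $z$, and they give the two required pairs. □

We call an instance of (1) *regular* if $X$ is a compact box, $m=0$, $S(x)\ne\varnothing$ for all $x\in X$, $F$ is concave in $y$ on the whole space, and $V$ is finite.

**Theorem 4.2.** *Let $M$ be a fixed rational matrix that is not column sufficient.*

*(a) There is a regular instance with matrix $M^{(2)}$, one leader variable, and $V=\sqrt2-2$.*

*(b) For regular instances with matrices $M^{(N)}$, $N\in\mathbb N$, it is $\Sigma_2^p$-hard to distinguish $V\le-1/2$ from $V\ge0$.*

*Proof.* We write $a_j,b_j$ for the functions of Lemma 4.1 in copy $j$. In both constructions, they are affine in $(x,y)$.

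(a) Let $X=[1,3/2]$. We use $\rho=x$ in the first copy and $\rho=1$ in the second. With $\gamma=x-1$, we set $F=2\gamma^2+x-\Phi$, where

$$\Phi=2(a_1-a_2-\gamma)^2+2(b_1-b_2-\gamma)^2+(a_1-x)^2+2(b_2-1)^2.$$

Then, $F$ is quadratic and concave in $y$. Since $a_1b_1=a_2b_2=0$, every $y\in S(x)$ falls into one of four cases.

- If $b_1=b_2=0$, then $\Phi\ge2\gamma^2+2$, with equality for $(a_1,a_2)=(x,1)$.
- If $a_1=a_2=0$, then $\Phi\ge2\gamma^2+x^2$, with equality for $(b_1,b_2)=(x,1)$.
- If $a_1=b_2=0$, then $\Phi\ge2+x^2$.
- If $a_2=b_1=0$, minimizing over $a_1,b_2\in\mathbb R$ gives $\Phi\ge\frac23+x^2$.

Both equality cases occur by Lemma 4.1. Since $2\gamma^2\le1/2$, the last two bounds exceed the second one. Hence,

$$P(x)=x-\min\{2,x^2\}.$$

This function decreases on $[1,\sqrt2]$ and increases on $[\sqrt2,3/2]$, which gives $V=\sqrt2-2$.

(b) Given a 3-CNF formula in two groups of variables, it is $\Sigma_2^p$-complete to decide whether some assignment $x$ of the first group cannot be extended to a satisfying assignment (Stockmeyer 1976). We write each clause as an equation $l_1+l_2+l_3+v'+v''=3$ with two new binary variables. The question becomes whether there is an $x\in\{0,1\}^{n_x}$ for which a system $Ex+E'v=r$ with integer data has no solution $v\in\{0,1\}^N$.

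Let $X=[0,1]^{n_x}$, take $N$ copies with $\rho=1$, and let $\Lambda$ be the sum of the squares of all entries of $E$ and $E'$. Using Euclidean norms, we set

$$\Phi=\|Ex+E'a-r\|^2+\Lambda\sum_{j=1}^N(a_j+b_j-1)^2,\qquad F=\Lambda\sum_{i=1}^{n_x}x_i(1-x_i)-\Phi.$$

The function $F$ is concave in $y$ and bounded above, and $S(x)$ is nonempty and independent of $x$. Hence, $P$ is bounded on $X$ and the instance is regular.

Suppose that the system has no binary solution for some binary $x$. Given $y\in S(x)$, let $v_j=1$ if $a_j\ne0$ and $v_j=0$ otherwise. Since $a_jb_j=0$, we have $|a_j-v_j|\le|a_j+b_j-1|$. Therefore,

$$1\le\|Ex+E'v-r\|^2\le2\|Ex+E'a-r\|^2+2\Lambda\|a-v\|^2\le2\Phi.$$

This shows $V\le P(x)\le-1/2$.

Suppose instead that the system is solvable for every binary $x$. Given $x\in X$, let $\bar x$ be a nearest binary vector, and let $v$ be a binary solution for $\bar x$. By Lemma 4.1, some $y\in S(x)$ has $a=v$ and $b=\mathbf 1-v$. At this point,

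$$\Phi=\|E(x-\bar x)\|^2\le\Lambda\|x-\bar x\|^2\le\Lambda\sum_ix_i(1-x_i).$$

Thus, $P(x)\ge0$ for all $x\in X$. □

Unless NP = $\Sigma_2^p$, Part (b) excludes even a polynomial-time construction of MILPs whose optimal values are within $1/5$ of $V$. Part (a) needs no complexity assumption and leads to the following characterization.

**Corollary 4.3.** *Let $\mathcal M$ be a class of rational square matrices that is closed under block-diagonal composition. Consider all instances of (1) with $M\in\mathcal M$, with $F$ concave in $y$, and with finite $V$. The following statements are equivalent.*

*(i) Every matrix in $\mathcal M$ is column sufficient.*

*(ii) For every such instance, a rational MILP with optimal value $V$ can be constructed in polynomial time.*

*(iii) For every such instance, there is a rational MILP, of any size, with optimal value $V$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii), which in turn implies (iii). A finite optimal value of a rational MILP is rational (Meyer 1974). Hence, (iii) implies (i) by Theorem 4.2(a). □

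### 4.1. Examples: The Remaining Assumptions

Three further restrictions of our model cannot simply be dropped either. In each example below, $X=[1,2]$ and $V$ is irrational, so no rational MILP has the value $V$.

*Concavity of the objective.* Let the follower minimize the zero function over $v\in[0,x]\times[0,1]$, and let

$$F=2(v_1+v_2)(v_1+v_2-x-1)+xv_1-2v_2-x.$$

This function is convex in $v$. Evaluating it at the four vertices gives $P(x)=\max\{0,x^2-2\}-x$, so $V=-\sqrt2$.

*Linearity of the coupling constraints.* Let $v=x$ be the follower's only feasible point, let $F=-x$, and impose the bilinear coupling constraint $xv\le2$. Then, $V=-\sqrt2$.

*Independence of $M$ from $x$.* The LCP $0\le y\perp xy-2\ge0$ has a positive definite matrix and the unique solution $y=2/x$. For $F=x+y$, we obtain $V=2\sqrt2$.

## References

Aganagić, M. and R. W. Cottle (1979). "A note on Q-matrices." In: *Mathematical Programming* 16, pp. 374–377.

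Aussel, D., D. Salas, and M. Schmidt (2026). *Are Single-Leader-Multi-Follower Problems Particular Cases of Bilevel Optimization?* Preprint. arXiv:2610.23458.

Bucarey, V., M. Labbé, G. Muñoz, and M. Schmidt (2026). *Mixed-Integer Linear Reformulations of Pessimistic Bilinear Bilevel Infima.* Preprint.

Buchheim, C. (2023). "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." In: *Operations Research Letters* 51.6, pp. 618–622.

Coniglio, S., N. Gatti, and A. Marchesi (2020). "Computing a Pessimistic Stackelberg Equilibrium with Multiple Followers: The Mixed-Pure Case." In: *Algorithmica* 82, pp. 1189–1238.

Cottle, R. W., J.-S. Pang, and R. E. Stone (1992). *The Linear Complementarity Problem.* Academic Press.

Cottle, R. W., J.-S. Pang, and V. Venkateswaran (1989). "Sufficient matrices and the linear complementarity problem." In: *Linear Algebra and its Applications* 114–115, pp. 231–249.

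Del Pia, A., S. S. Dey, and M. Molinaro (2017). "Mixed-integer quadratic programming is in NP." In: *Mathematical Programming* 162, pp. 225–240.

Frank, M. and P. Wolfe (1956). "An algorithm for quadratic programming." In: *Naval Research Logistics Quarterly* 3.1–2, pp. 95–110.

Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2026). "On coupling constraints in pessimistic linear bilevel optimization." In: *Journal of Optimization Theory and Applications* 210.2.

Krentel, M. W. (1988). "The complexity of optimization problems." In: *Journal of Computer and System Sciences* 36.3, pp. 490–509.

Lampariello, L., S. Sagratella, and O. Stein (2019). "The Standard Pessimistic Bilevel Problem." In: *SIAM Journal on Optimization* 29.2, pp. 1634–1656.

Meyer, R. R. (1974). "On the existence of optimal solutions to integer and mixed-integer programming problems." In: *Mathematical Programming* 7, pp. 223–235.

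Parra, J. and D. Salas (2026). *Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming.* Preprint. arXiv:2611.27717.

Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Wiley.

Stein, O. and A. Zemkoho (2026). *A true single-level reformulation for pessimistic bilevel optimization.* Preprint. arXiv:2609.38014.

Stockmeyer, L. J. (1976). "The polynomial-time hierarchy." In: *Theoretical Computer Science* 3.1, pp. 1–22.

Sugishita, N. and M. Carvalho (2026). *Price of Coupling in Multilevel Linear Programming.* Preprint. arXiv:2605.25100.

Tseng, P. (2000). "Co-NP-completeness of some matrix classification problems." In: *Mathematical Programming* 88, pp. 183–192.

Vavasis, S. A. (1990). "Quadratic programming is in NP." In: *Information Processing Letters* 36.2, pp. 73–77.

Wiesemann, W., A. Tsoukalas, P.-M. Kleniati, and B. Rustem (2013). "Pessimistic Bilevel Optimization." In: *SIAM Journal on Optimization* 23.1, pp. 353–380.

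Xia, W., J. C. Vera, and L. F. Zuluaga (2020). "Globally Solving Nonconvex Quadratic Programs via Linear Integer Programming Techniques." In: *INFORMS Journal on Computing* 32.1, pp. 40–56.

Zeng, B. (2020). "A Practical Scheme to Compute the Pessimistic Bilevel Optimization Problem." In: *INFORMS Journal on Computing* 32.4, pp. 1128–1142.
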